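\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{pro}{Problem}

\begin{document}

\title{Certifying the Overall Benefit of Influence from Independent Samples with One Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A promoter who advertises in a social network may earn less from users whom a rival reaches as well. Guo, Zhang, and Wu applied the modular-modular procedure to this problem and stated a lower bound on its approximation ratio in terms of reverse reachable samples. Their proof uses the theory of submodular functions and combines four confidence bounds. We give a self-contained proof that consists of a count on a single set and one application of Hoeffding's inequality. Following Fieller's method for ratios, we apply the inequality to the estimated value of the solution minus the true ratio times the estimated value of an optimum. For the procedure as they state it, with the exact objective as input, this gives their bound with failure probability $\delta/4$ instead of $\delta$. For any other feasible set chosen independently of the samples, it gives the same bound on the positive part of the ratio. Finally, we show that the bound can fail if the same samples both select and certify the solution, and we prove a version with a larger error term for that case.
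\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{iral} marketing relies on a few seed users to spread a product through a social network. Influence maximization (IM) \cite{kempe} asks which seeds reach the most users. When a rival advertises at the same time, reaching a user may bring a smaller benefit or even a loss. Guo \textit{et al.} \cite{guo} modeled this as the overall evaluations on benefits of influence (OEBI) problem. Its objective $f$ need not be monotone or submodular, so they assess a solution $S^\circ$ after it has been found. Their main result \cite[Theorem 6]{guo} states that the output $S^\circ$ of the modular-modular procedure satisfies
\begin{equation}\label{main}
\frac{f(S^\circ)}{f(S^*)}\geq\frac{\hat f(S^\circ)-\varepsilon}{\hat\pi(S^\circ)+\varepsilon}
\end{equation}
with probability at least $1-\delta$. Here $S^*$ is an optimal seed set, assumed to have positive value, $\hat f$ is a sampled estimate of $f$, $\hat\pi$ is an upper bound on the sampled optimum, and $\varepsilon$ is an explicit error term depending on $\delta$.

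The proof in \cite{guo} writes $f=w-z$, proves that $w$ and $z$ are submodular, and quotes three modular bounds for submodular functions. It then takes a confidence bound for each of $w(S^\circ)$, $z(S^\circ)$, $w(S^*)$, and $z(S^*)$, pairs them into bounds for the numerator and the denominator, and combines the two. None of these four quantities has to be estimated by itself, as the following example suggests.

\begin{exmp}
Suppose that our seed set earns $60$ and the best one earns $100$. Then the estimated earning of our set minus $0.6$ times that of the best set has mean zero, so it is unlikely to be large. We do not know the number $0.6$. However, the statement that this difference is small is a linear inequality in that number, and we can solve it.
\end{exmp}

This is Fieller's method \cite{fieller}, and our observation is that it produces exactly \eqref{main}. The proof uses one tail bound and no union bound, which also lowers the failure probability to $\delta/4$. Submodularity is not needed either. On a single sampled set, each modular upper bound is either a count of hits or at least $1$, and the modular lower bound tests one element.

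The input of the procedure matters, and there are three cases.
\begin{enumerate}
\item The input is $f$, as in the statement of \cite[Algorithm 1]{guo}. Then \eqref{main} holds with probability at least $1-\delta/4$ (Theorem \ref{t1}). This is the full statement of \cite[Theorem 6]{guo} with a better constant.
\item The input is an estimate of $f$ from separate, independent samples. Then the same holds with $f(S^\circ)$ replaced by $\max\{f(S^\circ),0\}$, which changes nothing when the right side of \eqref{main} is positive (Corollary \ref{c1}). The replacement cannot be omitted (Example \ref{e3}).
\item The input is the very estimate $\hat f$ that appears in \eqref{main}. The discussion in \cite{guo} proposes an estimate as input and does not exclude this case. Here the claim is false (Example \ref{e2}), and we prove the bound of case 2 with a larger error term and probability $1-\delta$ (Corollary \ref{c1}).
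\end{enumerate}

\textbf{Organization:} Sec. II reviews earlier work, and Sec. III defines the problem. Sec. IV expresses the objective through coverage functions and proves the modular bounds. Sec. V proves the guarantee. Sec. VI gives the two counterexamples, and Sec. VII concludes.

\section{Related Works}
\textbf{Influence Maximization:} Kempe \textit{et al.} \cite{kempe} formulated IM and described the diffusion by random subgraphs. Borgs \textit{et al.} \cite{borgs} introduced reverse influence sampling. A union bound over all seed sets, as in \cite{tim}, is the standard way to handle a solution that depends on the samples. OPIM \cite{opim} instead uses separate samples for selection and evaluation, and divides a lower confidence bound by an upper one. That scheme is still in use \cite{imin}. Chen \cite{chen} pointed out a different problem caused by sample reuse in the IMM algorithm.

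\textbf{Non-submodular Maximization:} The modular upper bounds go back to Nemhauser \textit{et al.} \cite{nwf}, and the lower bound to Edmonds \cite{edmonds}. The modular-modular procedure and its ascent property are due to Iyer and Bilmes \cite{iyer}. The closest predecessor of \eqref{main} is the guarantee of Tang \textit{et al.} \cite[Sec. V]{tang} for profit maximization. It is also assembled from separate confidence bounds on benefit and cost, and its Theorem 4 requires the samples to be independent of the evaluated set. The decomposition, the estimators, and the bound $\hat\pi$ used below are those of \cite{guo}.

\textbf{Confidence Bounds for Ratios:} Fieller \cite{fieller} obtained confidence sets for a ratio of normal means by studying the numerator minus the ratio times the denominator. See \cite{luxburg} for generalizations and \cite{derumigny} for finite-sample intervals for ratios. We use Fieller's idea with Hoeffding's inequality \cite{hoeffding} in place of normality. We are not aware of an earlier proof of \eqref{main} along these lines.

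\section{Problem Formulation}
This section recalls the model of \cite{guo}.

\subsection{Diffusion Model and Realization}
Let $G=(V,E)$ be a directed graph with $n$ nodes. An independent cascade model $\Omega$ assigns a probability to each edge. A realization $g\sim\Omega$ keeps each edge independently with its probability. We write $I_g(S)$ for the set of nodes reachable from $S$ in $g$, and $R_g(u)$ for the set of nodes that can reach $u$ in $g$. Every node reaches itself. By definition,
\begin{equation}\label{reverse}
u\in I_g(S)\iff S\cap R_g(u)\neq\emptyset.
\end{equation}

\subsection{Problem Definition}
Our cascade and the rival's cascade use independent realizations $g\sim\Omega^p$ and $g'\sim\Omega^r$. The rival seed set $S_r$ is given. A node $u$ that we reach earns $p(u)\geq0$ if the rival does not reach it, and $q(u)\leq p(u)$ otherwise. With $l(u)=p(u)-q(u)\geq0$, the expected overall benefit is $f=w-z$, where
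\begin{align}
w(S)&=\sum_{u\in V}p(u)\Pr[u\in I_g(S)],\label{w}\\
z(S)&=\sum_{u\in V}l(u)\Pr[u\in I_g(S)\cap I_{g'}(S_r)].\label{z}
\end{align}

\begin{pro}[OEBI]
Given a budget $k$, call $S\subseteq V$ feasible if $|S|\leq k$. Find a feasible set that maximizes $f$.
\end{pro}

We fix an optimal set $S^*$. Since $f(\emptyset)=0$, we have $f(S^*)\geq0$. We assume $f(S^*)>0$ throughout, because the approximation ratio is otherwise undefined.

\section{Further Discussions about Coverage}
For $R\subseteq V$, let $c_R(Y)=\min\{1,|R\cap Y|\}$ indicate whether $Y$ meets $R$. A \emph{coverage function} is a nonnegative linear combination of such indicators.

\subsection{Decomposition of the Objective Function}
Put $P=\sum_u p(u)>0$ and $L=\sum_u l(u)$. We define two random sets, choosing their roots independently of $g$ and $g'$.
\begin{itemize}
\item Choose a root $u$ with probability $p(u)/P$, and let $A=R_g(u)$.
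\item Choose a root $u$ with probability $l(u)/L$. Let $B=R_g(u)$ if $S_r$ meets $R_{g'}(u)$, and $B=\emptyset$ otherwise. If $L=0$, let $B=\emptyset$.
\end{itemize}
Substituting \eqref{reverse} into \eqref{w} and \eqref{z} gives
\begin{equation}\label{cover}
w(S)=P\,\mathbb{E}[c_A(S)],\qquad z(S)=L\,\mathbb{E}[c_B(S)].
\end{equation}
In particular, $w$ and $z$ are coverage functions.

\subsection{The Modular Bounds}
For a set function $b$, write $b(j|T)=b(T\cup\{j\})-b(T)$. Given $X\subseteq V$, let $\alpha$ be any ordering of $V$ that lists $X$ first, and let $\alpha_{<j}$ be the set of nodes before $j$. Define
\begin{align*}
h^b_{X,\alpha}(Y)&=\sum_{j\in Y}b(j|\alpha_{<j}),\\
m^b_{X,1}(Y)&=b(X)-\sum_{j\in X\setminus Y}b(j|X\setminus j)+\sum_{j\in Y\setminus X}b(j|\emptyset),\\
m^b_{X,2}(Y)&=b(X)-\sum_{j\in X\setminus Y}b(j|V\setminus j)+\sum_{j\in Y\setminus X}b(j|X).
\end{align*}

\begin{lem}\label{l1}
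For a coverage function $b$, any $Y\subseteq V$, and $i\in\{1,2\}$, we have $h^b_{X,\alpha}(Y)\leq b(Y)\leq m^b_{X,i}(Y)$. Both are equalities at $Y=X$.
\end{lem}
\begin{proof}
All the expressions are linear in $b$, so we may take $b=c_R$ with $R\neq\emptyset$. Then $b(j|T)$ is $1$ if $j\in R$ and $T\cap R=\emptyset$, and is $0$ otherwise.

Hence $h^b_{X,\alpha}(Y)$ indicates whether $Y$ contains the first node of $R$, and so is at most $b(Y)$. Equality holds at $Y=X$ because $X$ is listed first.

The value $m^b_{X,i}(Y)$ is either $|R\cap Y|$ or at least $1$. Indeed, if $X$ misses $R$, it is $|R\cap Y|$. If $X$ meets $R$, it is at least $1$ unless some $j\in X\setminus Y$ contributes to the subtracted sum. That requires $R\cap X=\{j\}$ for $i=1$, and $R=\{j\}$ for $i=2$. This single term then cancels $b(X)$, and the last sum equals $|R\cap Y|$. Finally, both sums are empty at $Y=X$.
\end{proof}

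\section{Algorithm and Approximation Guarantee}

\subsection{Modular-modular Procedure}
The procedure of \cite{iyer}, in the form used by \cite{guo}, is Algorithm \ref{a1}. Any rules may be used to choose orderings and upper bounds and to break ties, provided that they look at no samples beyond those defining the input.

\begin{algorithm}[!t]
\caption{Modular-modular}\label{a1}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE A difference $f=w-z$ of coverage functions
\STATE $X'\leftarrow\emptyset$
\REPEAT
\STATE $X\leftarrow X'$
\STATE Choose $i\in\{1,2\}$ and an ordering $\alpha$ listing $X$ first
\STATE $X'\leftarrow\arg\max_{|Y|\leq k}\{h^w_{X,\alpha}(Y)-m^z_{X,i}(Y)\}$
\UNTIL{$X'=X$}
\RETURN $S^\circ=X$
\end{algorithmic}
\end{algorithm}

By Lemma \ref{l1}, the function maximized in line 5 is at most $f$ everywhere and equals $f$ at $X$. Thus $f(X')\geq f(X)$ in every round, and the output on input $f$ satisfies
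\begin{equation}\label{ascent}
f(S^\circ)\geq f(\emptyset)=0.
\end{equation}

\subsection{Sampling Techniques}
Fix $\lambda,\mu\geq1$. The \emph{samples} are copies $A_1,\dots,A_\lambda$ of $A$ and $B_1,\dots,B_\mu$ of $B$, all independent. The estimators of \cite{guo} are
\begin{equation}
\hat w=\frac{P}{\lambda}\sum_{i=1}^{\lambda}c_{A_i},\quad
\hat z=\frac{L}{\mu}\sum_{i=1}^{\mu}c_{B_i},\quad
\hat f=\hat w-\hat z.
\end{equation}
By \eqref{cover}, $\mathbb{E}[\hat f(Y)]=f(Y)$ for every fixed $Y$. Let
\begin{equation}
\hat\pi(X)=\max_{|Y|\leq k}\Big\{\min_{i=1,2}m^{\hat w}_{X,i}(Y)-h^{\hat z}_{X,\alpha}(Y)\Big\},
\end{equation}
where the ordering $\alpha$ lists $X$ first and may depend on the samples. For every outcome and every $X$, Lemma \ref{l1} gives
\begin{equation}\label{upper}
\hat\pi(X)\geq\max_{|Y|\leq k}\hat f(Y)\geq\max\{\hat f(S^*),0\}.
\end{equation}

Our only probabilistic tool is \cite[Theorem 2]{hoeffding}. We include its standard proof for completeness.

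\begin{lem}[Hoeffding]\label{l2}
Let $D=\sum_iZ_i$ be a finite sum of independent random variables, where $Z_i$ lies in a fixed interval of length $d_i$. If $d^2=\sum_id_i^2>0$ and $x>0$, then $\Pr[D-\mathbb{E}[D]\geq x]\leq\exp(-2x^2/d^2)$.
\end{lem}
\begin{proof}
The function $\psi_i(\theta)=\ln\mathbb{E}[e^{\theta(Z_i-\mathbb{E}[Z_i])}]$ has $\psi_i(0)=\psi_i'(0)=0$. Its second derivative is the variance of $Z_i$ under the law reweighted by $e^{\theta Z_i}$, which is at most $d_i^2/4$. So $\psi_i(\theta)\leq\theta^2d_i^2/8$. For $\theta>0$, Markov's inequality bounds the probability by $\exp(\theta^2d^2/8-\theta x)$. Take $\theta=4x/d^2$.
\end{proof}

For a feasible set $S$ and $\tau>0$, define
\begin{equation}
\rho(S)=\frac{\max\{f(S),0\}}{f(S^*)},\qquad
\Gamma_\tau(S)=\frac{\hat f(S)-\tau}{\hat\pi(S)+\tau}.
\end{equation}
Put $s=\sqrt{P^2/\lambda+L^2/\mu}$. For $\delta\in(0,4)$, the error term of \cite{guo} is
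\begin{equation}\label{eps}
\varepsilon=\Big(\frac{P}{\sqrt\lambda}+\frac{L}{\sqrt\mu}\Big)\sqrt{\frac12\ln\frac4\delta}\;\geq\; s\sqrt{\frac12\ln\frac4\delta}.
\end{equation}
The numerator written $w_l-z_u$ in \cite{guo} is $\hat f-\varepsilon$, so $\Gamma_\varepsilon(S^\circ)$ is exactly the bound (24) of that paper.

\begin{thm}\label{t1}
Let $S$ be a feasible set that is fixed or chosen independently of the samples. For every $\tau>0$,
\begin{equation}\label{tail}
\Pr[\rho(S)\geq\Gamma_\tau(S)]\geq1-\exp(-2\tau^2/s^2).
\end{equation}
In particular, the output $S^\circ$ of Algorithm \ref{a1} on input $f$ satisfies \eqref{main} with probability at least $1-\delta/4$.
\end{thm}
\begin{proof}
Condition on $S$, write $\rho=\rho(S)\geq0$, and consider
\[
D=\hat f(S)-\rho\hat f(S^*).
\]
Its mean is $f(S)-\rho f(S^*)\leq0$. For every $R$, the number $c_R(S)-\rho\,c_R(S^*)$ lies in $[-\rho,1]$. So $D$ is a sum of independent terms, of which $\lambda$ lie in intervals of length $(1+\rho)P/\lambda$ and $\mu$ lie in intervals of length $(1+\rho)L/\mu$. Apply Lemma \ref{l2} with $d=(1+\rho)s$ and $x=(1+\rho)\tau$. With probability at least $1-\exp(-2\tau^2/s^2)$ we have $D\leq(1+\rho)\tau$, and hence, by \eqref{upper},
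\[
\hat f(S)-\tau\leq\rho\,(\hat f(S^*)+\tau)\leq\rho\,(\hat\pi(S)+\tau).
\]
Dividing by $\hat\pi(S)+\tau>0$ proves \eqref{tail}. For the last claim, take $\tau=\varepsilon$. Then $\exp(-2\varepsilon^2/s^2)\leq\delta/4$ by \eqref{eps}, and $\rho(S^\circ)=f(S^\circ)/f(S^*)$ by \eqref{ascent}.
\end{proof}

This completes the proof of the main result. The remainder of the paper concerns runs of the procedure on an estimate of $f$.

\begin{cor}\label{c1}
Let $\delta\in(0,1)$.

(a) If Algorithm \ref{a1} is run on an estimator built from separate, independent samples, then $\rho(S^\circ)\geq\Gamma_\varepsilon(S^\circ)$ with probability at least $1-\delta/4$.

(b) Let $N=\sum_{i=0}^{k}\binom ni$ and $\tau=s\sqrt{\frac12\ln(N/\delta)}$. With probability at least $1-\delta$, every feasible $S$ satisfies $\rho(S)\geq\Gamma_\tau(S)$. This includes the output of Algorithm \ref{a1} on $\hat f$ itself.
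\end{cor}
\begin{proof}
Part (a) is \eqref{tail} with $\tau=\varepsilon$. In part (b), each of the $N$ feasible sets fails with probability at most $\delta/N$.
\end{proof}

Note that $\rho(S)\geq\Gamma_\tau(S)>0$ forces $f(S)>0$. A positive bound on $\rho(S)$ is therefore a bound on $f(S)/f(S^*)$ itself.

\section{Numerical Examples}
We show that the independence and the positive part in \eqref{tail} are both necessary. Each example has $E=\emptyset$ and $\delta=0.1$.

\subsection{Reusing the Samples}
\begin{exmp}\label{e2}
Take $100$ heavy nodes with $p=2$ and $10^6$ light nodes with $p=1$. Let $q=0$, $S_r=\emptyset$, and $k=\lambda=\mu=100$. If Algorithm \ref{a1} is run on $\hat f$, then \eqref{main} fails with probability greater than $0.97$.
\end{exmp}
\begin{proof}
Here $P=L=10^6+200$, $z=\hat z=0$, and $f(S^*)=200$. Each $A_i$ consists of its root. Some root is heavy with probability at most $100\cdot200/P<0.02$. Two roots are the same light node with probability at most $\binom{100}{2}10^6/P^2<0.005$. Otherwise the roots form a set $T$ of $100$ light nodes, and $\hat f(Y)=P|Y\cap T|/100$.

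This function is additive, so it equals all of its modular bounds. The algorithm returns its unique feasible maximizer $T$, and $\hat f(T)=\hat\pi(T)=P$. Since $\varepsilon=2P\sqrt{(\ln40)/200}<0.28P$, the right side of \eqref{main} exceeds $0.72/1.28>0.56$. The left side is $1/2$.
\end{proof}

\subsection{Solutions with Negative Benefit}
\begin{exmp}\label{e3}
Let $V=\{u,v\}$, $S_r=\{u\}$, and $k=\lambda=\mu=1$. Take $p(u)=1$, $l(u)=2$, $p(v)=0.01$, and $l(v)=198$. If Algorithm \ref{a1} is run on an independent copy of $\hat f$, then \eqref{main}, without the positive part, fails with probability greater than $0.98$.
\end{exmp}
\begin{proof}
With probability $0.99/1.01>0.98$, the copy has $A_1=\{u\}$ and $B_1=\emptyset$, and the algorithm returns $\{u\}$. As $f(\{u\})=-1$ and $f(S^*)=0.01$, the left side of \eqref{main} is $-100$. The right side is at least $-2$, because $\hat f\geq-L>-\varepsilon$ and $\hat\pi\geq0$.
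\end{proof}

\section{Conclusions}
The guarantee of \cite{guo} for the modular-modular procedure on the exact objective follows from a count on one set and a tail bound for one random variable, with failure probability $\delta/4$. The same argument bounds the positive part of the ratio for every feasible set chosen independently of the samples. When the procedure is run on an estimate, its output should be certified with fresh samples or with the larger error term of Corollary \ref{c1}.

\end{document}
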